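# The sample complexity of solving multistage stochastic variational inequalities by randomized policies

Claude

*Autonomous unpublished manuscript*

**Abstract** When an $N$-stage stochastic variational inequality is accessible only through a conditional simulator, a sampled scenario tree calls for about $\varepsilon^{-2N}$ scenarios at accuracy $\varepsilon$. The number of samples really needed is determined here up to logarithmic factors. The number of stages $N\ge2$, the dimension and the Lipschitz constant are fixed, the mapping is bounded, the constraints are compact, convex and stagewise, and decisions are generated stage by stage with randomization allowed. An expected residual of $\varepsilon$ takes $\varepsilon^{-2}$ samples, with or without monotonicity. A residual of at most $\varepsilon$ with probability $1-\delta$ takes $\varepsilon^{-2}\max\{\delta,\varepsilon\}^{-2}$ samples for mappings that are monotone on a fixed neighborhood of the constraint set, and $\varepsilon^{-2}\max\{\delta,\varepsilon^{N-1}\}^{-2}$ in general. At high confidence, monotonicity thus lowers the exponent from $2N$ to $4$. The bound in expectation extends to general convex constraints, including complementarity problems, when the extensive form has a bounded solution. Only samples are counted, not arithmetic operations.

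## 1 Introduction

Multistage stochastic variational inequalities were introduced by Rockafellar and Wets [2] as a common format for optimality and equilibrium under gradually revealed uncertainty. Rockafellar and Sun [1] showed that progressive hedging solves the monotone ones once a finite list of scenarios and probabilities is given. They left aside the statistical question of how that list should be obtained and what effect it has. In applications one often has a simulator instead of a list. How many samples does it then take to solve the problem, and what does monotonicity contribute?

The classical answer in stochastic programming is a tree with about $\varepsilon^{-2}$ branches at every node, hence $\varepsilon^{-2N}$ scenarios [3,4]. Sample average approximation of stochastic variational inequalities has been studied in [5,6]. Stochastic approximation gives bounds that are free of the dimension, but their exponent again grows linearly in $N$ [7,8]. The work of Zhang and Jaillet [8] is close in format to ours. It covers convex-concave problems with randomized policies computed online, and it also has a bound that is linear in $N$ but exponential in $\varepsilon^{-2}$.

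For nested expectations, multilevel Monte Carlo [9] is known to stop the growth of the exponent [10,11]. A variational inequality, however, has no optimal value to estimate, and it cannot be solved by simply solving it again at each stage. For example, take $F(x)=(x_2,-x_1)$ on $[-1,1]^2$. After $x_1=0$, every $x_2$ solves the remaining problem, yet $x_1=0$ is correct only if $x_2$ has mean zero. Later decisions must bear out the forecasts on which earlier ones were based, and they must do so on average over branches that will never be visited.

To formulate the problem, let $N\ge2$ and let $\xi=(\xi_1,\dots,\xi_N)$ have components in standard Borel spaces, with given conditional distributions. Write $\xi_{[k]}=(\xi_1,\dots,\xi_k)$, and likewise for other block vectors. The decision $x_k$ is taken after $\xi_{[k-1]}$ is observed. It lies in a nonempty closed convex subset $C_k$ of the unit ball of $\mathbb R^{n_k}$. Put $n=n_1+\dots+n_N$, let $X_k$ be the set of points within distance 1 of $C_k$, and let $X^k=X_1\times\dots\times X_k$. The mapping $F=(F_1,\dots,F_N)$ is measurable in $\xi$ and satisfies, for some $L\ge1$,

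$$|F(x,\xi)|\le1,\qquad |F(x,\xi)-F(x',\xi)|\le L|x-x'|\qquad\text{for }x,x'\in X^N. \tag{1.1}$$

We call the problem *monotone* if every $F(\cdot,\xi)$ is monotone on $X^N$. The conditions to be met are

$$-E[F_k(x(\xi),\xi)\mid\xi_{[k-1]}]\in N_{C_k}(x_k(\xi)),\qquad k=1,\dots,N. \tag{1.2}$$

This is the reduced form of the problem, as in [1, (3.3)]. General constraints are treated in Sect. 5.

A *draw* at a history $\xi_{[j-1]}$, either observed or built from earlier draws, returns a fresh sample of $\xi_j$ from its conditional distribution. A *procedure* knows the sets $C_k$ and the constant $L$, and it can evaluate $F(\cdot,\xi)$ for any complete scenario it holds. It has no description of the distribution. Having observed the actual $\xi_{[k-1]}$, it makes draws, tosses coins and commits to $x_k\in C_k$. The actual $\xi_k$ is then generated afresh from its conditional distribution. The cost of a procedure is the largest total number of draws in one pass through the $N$ stages.

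Let $\mathcal G_k$ be the $\sigma$-field of everything the procedure has seen when it commits to $x_k$, its own draws and coins included. Accuracy is measured by the natural residual, which is also the basis of the stopping test in [1]:

$$\rho_k=r_k\big(x_k,E[F(x,\xi)\mid\mathcal G_k]\big),\qquad r_k(x_k,g)=|x_k-P_{C_k}(x_k-g_k)|. \tag{1.3}$$

The function $r_k$ is continuous, is 1-Lipschitz in $g$, and is at most $|g_k|$ when $x_k\in C_k$. With $y=P_{C_k}(x_k-g_k)$, the projection inequality gives $g_k\cdot(y-z)\le(x_k-y)\cdot(y-z)$ for $z\in C_k$. Therefore

$$g_k\cdot(x_k-z)\le3\,r_k(x_k,g)\qquad\text{for }x_k,z\in C_k,\ |g|\le1. \tag{1.4}$$

The residuals vanish exactly when (1.2) holds on the probability space enlarged by the randomness of the procedure. Without monotonicity, this enlargement is a real part of the solution concept. With monotonicity it is harmless. Indeed, (1.4) then gives

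$$E[F(z(\xi),\xi)\cdot(x-z(\xi))]\le3E\sum\nolimits_k\rho_k$$

for every feasible nonanticipative $z(\cdot)$. Thus $E[x\mid\xi]$ is an ordinary nonanticipative policy whose dual gap is at most $3E\sum_k\rho_k$.

For fixed $N$, $n$ and $L$, and up to logarithmic factors, we prove that the following numbers of draws are sufficient and, in the worst case, necessary.

| Requirement | Monotone problems | All problems |
|---|---|---|
| $E\sum_k\rho_k\le\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $P(\max_k\rho_k>\varepsilon)\le\delta$ | $\varepsilon^{-2}\max\{\delta,\varepsilon\}^{-2}$ | $\varepsilon^{-2}\max\{\delta,\varepsilon^{N-1}\}^{-2}$ |

The upper bounds contain the factor $n^{N+2}$, and the procedures search over convex sets with no regard for arithmetic cost. What they improve over [7,8] is the dependence of the sample size on the accuracy, together with the range of problems covered.

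Several known ideas enter the proofs. Recursions on sets of attainable promises come from dynamic economics [12,13], as does their convexification by randomization [14]. Our estimation of those sets is nested multilevel Monte Carlo [10,11], applied to support functions. The decisive step is a random price that makes an unvisited population of branches deliver a prescribed mean. We sample it with a Poisson acceptance device [15]. Such devices were used for a related purpose in mechanism design by Dughmi, Hartline, Kleinberg and Niazadeh [16]. Monotonicity enters through an argument of Brøndsted–Rockafellar type, cf. [17], and the lower bounds use the broadcast process on a tree [18].

Throughout, $K$ denotes a constant that depends only on $N$ and may change from line to line.

## 2 Attainable forecasts

In place of a value function we use a set of pairs $(g,s)\in\mathbb R^n\times\mathbb R$. Here $g$ is a forecast of $F$, and $s$ is the expected sum of the later residuals incurred in making that forecast come true. We call $s$ the *cost* of the pair. Put

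$$R=N+2,\qquad D_k=\{(g,s):|g|\le1,\ 0\le s\le N+1-k\}.$$

All points of $D_k$ have norm at most $R$. For $x_k\in C_k$, the mapping

$$\Phi_k(x_k,(g,s))=(g,\ s+r_k(x_k,g))$$

takes $D_k$ into $D_{k-1}$ and is 2-Lipschitz in $(g,s)$.

Let $h(A,u)=\max_{a\in A}u\cdot a$ be the support function of a compact convex set. The Hausdorff distance is $d(A,A')=\max_{|u|=1}|h(A,u)-h(A',u)|$. The expectation of a random convex set is the convex set whose support function is the expected support function.

Let $\mathcal S_k$ consist of the mappings from $X^k$ to nonempty compact convex subsets of $D_k$ that are Lipschitz with constant $2^{N-k}L$. For $k=0$ these are single sets. With the distance $d(A,A')=\sup_xd(A(x),A'(x))$, the space $\mathcal S_k$ is compact by the theorems of Blaschke and Arzelà–Ascoli. It is also closed under expectations. The formula

$$\Psi_k(A)(y)=\operatorname{conv}\{\Phi_k(x_k,a):x_k\in C_k,\ a\in A(y,x_k)\} \tag{2.1}$$

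defines a 2-Lipschitz mapping $\Psi_k:\mathcal S_k\to\mathcal S_{k-1}$. Now define, backward in $k$,

$$B_N(x)=\{(F(x,\xi),0)\},\qquad A_k=E[B_k\mid\xi_{[k-1]}],\qquad B_{k-1}=\Psi_k(A_k). \tag{2.2}$$

Thus $B_k\in\mathcal S_k$ depends measurably on $\xi_{[k]}$, and $A_k\in\mathcal S_k$ on $\xi_{[k-1]}$. We suppress these arguments.

**Lemma 1** (forecasts of zero cost) *At every history, each of the sets $A_k(x)$ and $B_k(x)$ contains a point of cost zero.*

*Proof* This holds for $B_N$. It passes from $B_k$ to $A_k$ by evaluating support functions at $(0,-1)$. The sets

$$Z_k(x)=\{g:(g,0)\in A_k(x)\}$$

are then nonempty, compact and convex, and $Z_k$ has closed graph. For fixed $y\in X^{k-1}$, apply Kakutani's theorem to

$$(x_k,g)\mapsto\{P_{C_k}(x_k-g_k)\}\times Z_k(y,x_k).$$

A fixed point has $r_k(x_k,g)=0$, so $(g,0)\in B_{k-1}(y)$. □

The next lemma is the only place where the upper bounds use monotonicity. It says that a forecast of small cost is close, in the blocks belonging to the past, to one of zero cost, provided that the past decisions may be displaced slightly.

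**Lemma 2** (repair of a forecast) *Let the problem be monotone and $2\le k\le N$. Suppose $X^{k-1}$ contains the ball of radius $t>0$ around $y$, and let $(g,s)\in B_{k-1}(y)$. Then there exist $y'$, $x_k\in C_k$ and $g'$ with*

$$|y'-y|\le t,\quad (g',0)\in A_k(y',x_k),\quad r_k(x_k,g')=0,\quad |(g'-g)_{[k-1]}|\le3s/t. \tag{2.3}$$

*Proof* We first show that, at any one history,

$$(g-g')_{[j]}\cdot(x-x')\ge-3(s+s')\quad\text{for }(g,s)\in B_j(x),\ (g',s')\in B_j(x'). \tag{2.4}$$

For $j=N$ this is monotonicity. For fixed $x,x'$, the inequality says that the minima of two linear functions over the two sets have a nonnegative sum. It is therefore preserved by expectations and by convex hulls. In particular it passes from $B_j$ to $A_j$. It then passes to $B_{j-1}$, because (1.4) gives

$$(g_j-g_j')\cdot(x_j-x_j')\le3r_j(x_j,g)+3r_j(x_j',g')\qquad\text{for }x_j,x_j'\in C_j.$$

Now apply Kakutani's theorem to

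$$(v,x_k,g')\mapsto\Big(\operatorname*{argmax}_{|v'|\le1}v'\cdot(g'-g)_{[k-1]}\Big)\times\{P_{C_k}(x_k-g'_k)\}\times Z_k(y-tv,x_k).$$

At a fixed point, put $y'=y-tv$. The first three properties in (2.3) hold, so $(g',0)\in B_{k-1}(y')$. By (2.4),

$$-3s\le(g-g')_{[k-1]}\cdot tv=-t|(g'-g)_{[k-1]}|.\qquad □$$

## 3 Estimates and random prices

Both results of this section rest on one multilevel construction. Suppose that, for $j=0,\dots,J$, we have an estimator $\hat B^j\in\mathcal S_k$ that can be run at any history $\xi_{[k]}$. Suppose it uses at most $W4^j$ draws, where $W\ge1$, and satisfies

$$P\big(d(\hat B^j,B_k)>2^{-j}\big)\le\kappa .$$

Fix $\xi_{[k-1]}$. To generate a sample of level $j\ge1$, draw $\xi_k$ and run both $\hat B^j$ and $\hat B^{j-1}$ at the resulting history. For $x\in X^k$ and $|u|=1$, record

$$h(\hat B^j(x),u)-h(\hat B^{j-1}(x),u),$$

clipped to $[-3\cdot2^{-j},3\cdot2^{-j}]$. At level 0, record $h(\hat B^0(x),u)$. Average $\lceil m4^{-j}\rceil$ independent samples at each level $j$, and let $H(x,u)$ be the sum of these averages.

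Clipping occurs with probability at most $2\kappa$ and changes a sample by at most $2R$. A sample of level $j$ is bounded by $R2^{-j}$. Telescoping and Hoeffding's inequality therefore give, for each $(x,u)$,

$$|H|\le2R,\qquad |EH-Eh(\hat B^J(x),u)|\le4RJ\kappa, \tag{3.1}$$

$$P(|H-EH|>\alpha)\le2\exp\Big(-\frac{m\alpha^2}{2R^2(J+1)}\Big). \tag{3.2}$$

The whole function $H$ is obtained with at most

$$3W(J+1)(m+4^J)\ \text{ draws}. \tag{3.3}$$

**Lemma 3** (estimation of the sets) *Let $0<\eta\le1$, $0<\kappa\le\frac12$ and $\ell=\log(2L/(\eta\kappa))$. At any history $\xi_{[k-1]}$, at most $K(n\ell^3)^{N-k+1}\eta^{-2}$ draws suffice to produce $\hat A_k\in\mathcal S_k$ with $P(d(\hat A_k,A_k)>\eta)\le\kappa$.*

*Proof* We argue backward in $k$. Put $\alpha=\eta/9$, $J=\lceil\log_2(1/\alpha)\rceil$ and $\kappa'=\alpha/(6RJ)$. For $k=N$ take $\hat B^j=B_N$. Otherwise obtain $\hat B^j$ by applying $\Psi_{k+1}$ to an estimate of $A_{k+1}$ with accuracy $2^{-j-1}$ and failure probability $\kappa'$. In either case we may take $W=K(n\ell^3)^{N-k}$. By (3.1),

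$$|EH(x,u)-h(A_k(x),u)|\le4RJ\kappa'+2^{-J}+2R\kappa'\le2\alpha .$$

For $A\in\mathcal S_k$, the function $h(A(x),u)$ is $2^NL$-Lipschitz in $x$ and $R$-Lipschitz in $u$. So there is a finite net $T$ of pairs $(x,u)$, with $\log|T|\le Kn\ell$, such that rounding to $T$ changes every such function by at most $\alpha$. Take

$$m=\lceil2R^2(J+1)\alpha^{-2}\log(2|T|/\kappa)\rceil.$$

By (3.2), with probability at least $1-\kappa$, the function $H$ is within $3\alpha$ of $h(A_k(\cdot),\cdot)$ on all of $T$.

From a fixed finite $\alpha$-net of $\mathcal S_k$, choose $\hat A_k$ to minimize the largest discrepancy on $T$ between its support function and $H$. On the event just described, that discrepancy is at most $4\alpha$. The support functions of $\hat A_k$ and $A_k$ then differ by at most $7\alpha$ on $T$, and by at most $9\alpha$ everywhere. The count follows from (3.3). □

We now fix the parameters for the rest of the upper bounds. Given $0<\gamma\le\frac12$, let

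$$U=\frac{4(n+2)}{\gamma}\log\frac{12R}{\gamma},\quad J=\lceil\log_216U\rceil,\quad \eta=2^{-J-1},\quad 0<\kappa\le\frac{\gamma}{32RJU}, \tag{3.4}$$

and put $\ell=\log(2L/\kappa)$. Then $\kappa\le\eta\le\gamma/2$, $J\le K\ell$ and $U\le Kn\ell/\gamma$. Let $\hat A_k$ denote the estimator of Lemma 3 for this $\eta$ and $\kappa$. It costs at most

$$K(n\ell^3)^{N+2}\gamma^{-2}\ \text{ draws}. \tag{3.5}$$

Put $\hat B_k=\Psi_{k+1}(\hat A_{k+1})$ for $k<N$, and $\hat B_N=B_N$. All choices below are made measurably, as is possible by the standard selection theorems [19, Chap. 14].

A forecast $a$ made at stage $k$ has to be divided among the possible outcomes of $\xi_k$. We do this by announcing a price vector $u$ and letting each outcome maximize $u\cdot b$ over its own estimated set. The mean response can jump as $u$ varies, so a price fitted to estimated data may miss $a$ badly. The remedy is to draw $u$ from a distribution under which the response is correct on average.

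**Lemma 4** (a price that delivers a prescribed mean) *Let a history $\xi_{[k-1]}$, a point $x\in X^k$, a compact convex set $\tilde A\subset D_k$ and a point $a\in\tilde A$ be given. Within the budget (3.5), one can generate a random $u\in\mathbb R^{n+1}$ with the following property. Suppose $d(\tilde A,A_k(x))\le\eta$. Let $\xi_k$ and $\hat B_k$ be generated independently of $u$, and let $b$ maximize $u\cdot b$ over $\hat B_k(x)$. Then*

$$|Eb-a|\le11R\gamma .$$

*Proof* Let $\bar A=E\hat B_k(x)$, where the expectation covers both $\xi_k$ and the estimator. Then

$$d(\bar A,\tilde A)\le3\eta+2R\kappa\le1/(4U). \tag{3.6}$$

The mean response $E[b\mid u]$ is a subgradient of $h(\bar A,\cdot)$ at $u$. It thus equals the gradient for Lebesgue almost every $u$.

*The ideal distribution.* Let $\mu$ have density proportional to $e^{-f}$, where

$$f(u)=h(\bar A,u)-a\cdot u+\gamma|u|.$$

Since $a\in\tilde A$, we get from (3.6) that $\gamma|u|/2\le f(u)\le3R|u|$. The function $e^{-f}$ is Lipschitz and decays exponentially, so its gradient has integral zero. Hence

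$$\Big|\int\nabla h(\bar A,u)\,\mu(du)-a\Big|\le\gamma. \tag{3.7}$$

The same bounds on $f$, together with the scaling of $\int e^{-\lambda|u|}du$ in $\lambda$, give

$$\mu(|u|>U)\le e^{-\gamma U/4}(12R/\gamma)^{n+1}\le\gamma. \tag{3.8}$$

Because $|b|\le R$, it is enough to sample from a distribution within $5\gamma$ of $\mu$ in total variation.

*A nearly unbiased correction.* Let $\tilde f$ be defined like $f$, with the known set $\tilde A$ in place of $\bar A$. For $|u|\le U$, (3.6) shows that

$$p(u):=\tfrac12+f(u)-\tilde f(u)\in[\tfrac14,\tfrac34].$$

Construct $H$ with the $J$ and $\kappa$ of (3.4), obtaining the estimators $\hat B^j$ as in the proof of Lemma 3. Then $\hat B^J$ is the same estimator as $\hat B_k$, so (3.1) compares $EH$ with the support function of $\bar A$. Take $m=\lceil128R^2(J+1)U^2\log(2/\kappa)\rceil$. For $0<|u|\le U$, let $Y$ be

$$\tfrac12+|u|H(x,u/|u|)-h(\tilde A,u),$$

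clipped to $[0,1]$. Before clipping, the mean is within $4RJU\kappa\le\gamma/8$ of $p(u)$. Clipping therefore requires $|H-EH|>1/(8U)$, which has probability at most $\kappa$ by (3.2). It changes the value by at most $3RU$. Thus $|EY-p(u)|\le\gamma$.

*Rejection sampling.* Propose $u$ from the density proportional to $e^{-\tilde f}$ on $\{|u|\le U\}$. Generate a Poisson variable $\nu$ of mean 1 and independent copies $Y_1,\dots,Y_\nu$ of $Y$. Accept with probability $\prod_i(1-Y_i)$. Given $u$, the acceptance probability is

$$\sum_{i\ge0}\frac{e^{-1}}{i!}(1-EY)^i=e^{-EY}\ge e^{-1}.$$

As $\tilde f+p=f+\frac12$, the first accepted proposal has a density within a factor $e^{\pm2\gamma}$ of that of $\mu$ conditioned on $|u|\le U$. By (3.8), its distribution is within $3\gamma$ of $\mu$.

Let $M=\lceil3\log(1/\gamma)\rceil$. Stop and return $u=0$ if $M$ proposals are rejected or if more than $3M$ copies of $Y$ are called for. The first event has probability at most $(1-e^{-1})^M\le\gamma$. The second has probability at most $e^{(e-1)M-3M}\le\gamma$, by the Chernoff bound for a Poisson variable of mean $M$. The total variation error is thus at most $5\gamma$. By (3.3), with $W=K(n\ell^3)^{N-1}$, the $3M$ copies of $H$ stay within the budget. □

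## 4 Solution procedures

All our procedures follow one scheme. It maintains a record $y^k\in X^k$ of the decisions taken, which coincides with $x_{[k]}$ except under the repair rule below.

**Forecast and price scheme.** At stage $k=1,\dots,N$, proceed as follows.

1. Compute $\hat A_k$ at the observed history, and hence $\hat B_{k-1}$. If $k=1$, let $b_0$ be a point of least cost in $\hat B_0$. Otherwise let $b_{k-1}$ maximize $u_{k-1}\cdot b$ over $\hat B_{k-1}(y^{k-1})$.
2. By one of the rules below, select $y^k$, with last block $x_k\in C_k$, and a point $a_k\in\hat A_k(y^k)$. Commit to $x_k$.
3. After this commitment, generate $u_k$ by Lemma 4 from $\xi_{[k-1]}$, $y^k$, $\hat A_k(y^k)$ and $a_k$.

At the end, let $b_N$ maximize $u_N\cdot b$ over $B_N(y^N)$. In the present setting this means $b_N=(F(y^N,\xi),0)$.

The total cost is bounded by (3.5). The price $u_k$ belongs to the randomization of the later decisions, and it is averaged out in $\rho_k$. It must therefore be drawn afresh in each pass through the stages.

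The event $\mathcal E_k=\{d(\hat A_k,A_k)\le\eta\}$ belongs to $\mathcal G_k$. With $\mathcal G_0$ trivial, Lemmas 3 and 4 give

$$P(\mathcal E_k^c\mid\mathcal G_{k-1})\le\kappa,\qquad |E[b_k\mid\mathcal G_k]-a_k|\le11R\gamma\ \text{ on }\mathcal E_k. \tag{4.1}$$

**Lottery rule.** By (2.1), $b_{k-1}$ is a convex combination of at most $n+2$ points $\Phi_k(x_k,a)$ with $x_k\in C_k$ and $a\in\hat A_k(x_{[k-1]},x_k)$. Select $(x_k,a_k)$ at random with these weights, and put $y^k=x_{[k]}$.

**Theorem 1** (the Monte Carlo rate for any number of stages) *Under (1.1), for $0<\varepsilon\le\frac12$ there is a procedure with $E\sum_k\rho_k\le\varepsilon$ that makes at most*

$$K\big(n\log^3(2nL/\varepsilon)\big)^{N+2}\,\varepsilon^{-2}$$

*draws. Monotonicity is not required.*

*Proof* Use the lottery rule, with the largest $\kappa$ allowed in (3.4). The quantity that $a_k$ is meant to predict is

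$$v_k=E\Big[\Big(F(x,\xi),\ \sum\nolimits_{j>k}\rho_j\Big)\ \Big|\ \mathcal G_k\Big].$$

We have $v_N=E[b_N\mid\mathcal G_N]$. For $0\le k<N$, the definition (1.3) and the lottery rule give

$$v_k=E[\Phi_{k+1}(x_{k+1},v_{k+1})\mid\mathcal G_k],\qquad E[b_k\mid\mathcal G_k]=E[\Phi_{k+1}(x_{k+1},a_{k+1})\mid\mathcal G_k]. \tag{4.2}$$

Let $\Delta_k=E|v_k-a_k|$. By (4.1),

$$E\,\big|E[b_k\mid\mathcal G_k]-a_k\big|\le11R\gamma+2R\kappa\le13R\gamma.$$

Hence $\Delta_N\le13R\gamma$ and $\Delta_k\le2\Delta_{k+1}+13R\gamma$, so $\Delta_1\le K\gamma$. Taking $k=0$ in (4.2) yields $|v_0-Eb_0|\le2\Delta_1$.

By Lemma 1, the expected cost of $b_0$ is at most $2\eta+R\kappa$. The last coordinate of $v_0$ is $E\sum_k\rho_k$, which is therefore at most $K\gamma$. Take $\gamma=\varepsilon/K$. □

This procedure may tolerate large residuals on a few branches in order to fulfill a forecast. The next theorem gives the sample size that suffices to rule this out.

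**Theorem 2** (accuracy with high probability) *Assume (1.1), let $0<\varepsilon,\delta\le\frac12$, and put $\Lambda=K\big(n\log^3(2nL/(\varepsilon\delta))\big)^{N+2}$. The requirement $P(\max_k\rho_k>\varepsilon)\le\delta$ can be met*

*(a) for every problem, with at most $\Lambda\,\varepsilon^{-2}\max\{\delta,\varepsilon^{N-1}\}^{-2}$ draws;*

*(b) for every monotone problem, with at most $\Lambda\,\varepsilon^{-2}\max\{\delta,\varepsilon/L\}^{-2}$ draws.*

*Proof* Theorem 1 at accuracy $\varepsilon\delta$ and Markov's inequality give the bound $\Lambda(\varepsilon\delta)^{-2}$. It remains to obtain $\Lambda\varepsilon^{-2N}$ in (a) and $\Lambda L^2\varepsilon^{-4}$ in (b). Take $\kappa$ as large as (3.4) and the condition $\kappa\le\delta/N$ permit. It then suffices to show that $\rho_k\le\varepsilon$ on $\mathcal E_k$. Write $a_k=(p^k,s_k)$ and $b_k=(q^k,s'_k)$.

(a) Let $0<t\le\frac12$, $\gamma=t^N$ and $\tau_k=t^{N+1-k}$. Use the lottery rule with one amendment. If the selected pair has $s_k+r_k(x_k,p^k)>\tau_k$, replace it by a pair that minimizes this sum. On $\mathcal E_k$ the minimum is at most $2\eta\le\tau_k$ by Lemma 1. The final pair therefore satisfies

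$$s_k+r_k(x_k,p^k)\le\tau_k\quad\text{on }\mathcal E_k .$$

Let $k<N$. On $\mathcal E_k$, the corresponding sum for the lottery at stage $k+1$ has conditional mean

$$E[s'_k\mid\mathcal G_k]\le\tau_k+11R\gamma\le12R\tau_k.$$

A replacement at that stage thus has conditional probability at most $12Rt$, and it moves the forecast by at most 2. Together with (4.1), this gives

$$|E[p^{k+1}\mid\mathcal G_k]-p^k|\le35Rt\quad\text{on }\mathcal E_k.$$

The same holds for $k=N$ if we set $p^{N+1}=F(x,\xi)$. Off $\mathcal E_k$ the left side is at most 2. Telescoping now shows that, on $\mathcal E_k$,

$$|E[F(x,\xi)\mid\mathcal G_k]-p^k|\le N(35Rt+2\kappa).$$

Hence $\rho_k\le Kt$ there. Take $t=\varepsilon/K$ and use (3.5).

(b) Let $0<t\le1/N$. In place of the lottery we use the following.

**Repair rule.** Select $y^k=(y',x_k)$, with $|y'-y^{k-1}|\le t$ and $x_k\in C_k$, and $a_k\in\hat A_k(y^k)$ such that

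$$s_k+r_k(x_k,p^k)\le2\eta,\qquad |(p^k-q^{k-1})_{[k-1]}|\le3(s'_{k-1}+2\eta)/t+3\eta. \tag{4.3}$$

For $k=1$ only the first inequality is imposed. If there is no such choice, keep $y'=y^{k-1}$ and select $x_k$ and $a_k$ arbitrarily.

The record satisfies $|y^k-x_{[k]}|\le(k-1)t$, so it stays in $X^k$, and the ball required in Lemma 2 is available.

On $\mathcal E_k$, a choice satisfying (4.3) exists. For $k=1$ this follows from Lemma 1. For $k>1$, take a point of $B_{k-1}(y^{k-1})$ within $2\eta$ of $b_{k-1}$ and apply Lemma 2 to it. Then take $a_k\in\hat A_k(y',x_k)$ within $\eta$ of the resulting $(g',0)$.

Consider the $k$th block of the identity

$$F(x,\xi)-p^k=\sum_{j=k}^N(q^j-p^j)+\sum_{j=k}^{N-1}(p^{j+1}-q^j)+\big[F(x,\xi)-F(y^N,\xi)\big].$$

Take conditional expectations given $\mathcal G_k$, on the event $\mathcal E_k$. By (4.1), each term of the first sum contributes at most $11R\gamma+2\kappa$. The last term contributes at most $LNt$. For the second sum, (4.1) and the first inequality in (4.3) give

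$$E[s'_j\mid\mathcal G_k]\le2\eta+11R\gamma+R\kappa\le K\gamma\qquad(j\ge k).$$

The second inequality in (4.3), at stage $j+1$, covers block $k$. It holds on $\mathcal E_{j+1}$, and off that event the difference is at most 2. Each term of the second sum therefore contributes at most $K\gamma/t$. Altogether,

$$\rho_k\le K(\gamma/t+Lt)\quad\text{on }\mathcal E_k.$$

We may assume $K\ge N$. Take $t=\varepsilon/(2KL)$ and $\gamma=t\varepsilon/(2K)$, and use (3.5). □

The two rules show where monotonicity pays. In (a), costly forecasts can only be discarded, and a factor $1/\varepsilon$ in cost is lost at every stage. In (b), they are repaired, the cost returns to almost zero at each stage, and that factor is lost only once.

## 5 Application to general constraints and complementarity problems

Progressive hedging works with the extensive form of the problem [1, (1.15)–(1.16)]. There the closed convex constraint set $C(\xi)$ may be unbounded, may depend on the scenario and may couple the stages. Let $G(\xi)$ be the closure of

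$$\{(x,w):x\in C(\xi),\ -F(x,\xi)-w\in N_{C(\xi)}(x)\}.$$

A solution consists of a nonanticipative $x^*(\cdot)$ and an information price $w^*(\cdot)$ such that, almost surely,

$$(x^*,w^*)\in G(\xi),\qquad E[w_k^*\mid\xi_{[k-1]}]=0\quad(k=1,\dots,N). \tag{5.1}$$

Stochastic complementarity problems are the case $C(\xi)=\mathbb R^n_+$.

In this section we drop (1.1). We assume that the distance function of $G(\xi)$ is measurable in $\xi$ and can be evaluated for each complete scenario. A procedure commits to $x_k\in\mathbb R^{n_k}$ at stage $k$ and reports $w$ once all of $\xi$ has been observed. Feasibility is now approximate, since it is part of the distance to $G(\xi)$.

**Theorem 3** (the Monte Carlo rate in extensive form) *Suppose (5.1) has a solution with $|x^*|\le1$ and $|w^*|\le1$ almost surely. For $0<\varepsilon\le\frac12$, there is a procedure making at most $K(n\log^3(2n/\varepsilon))^{N+2}\varepsilon^{-2}$ draws for which*

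$$E\operatorname{dist}\big((x,w),G(\xi)\big)+\sum_{k=1}^NE\,\big|E[w_k\mid\mathcal G_k]\big|\le\varepsilon .$$

*Proof* Let each $C_k$ be the unit ball, and replace $r_k(x_k,g)$ by $|g_k|$. Put

$$c(x,w,\xi)=\min\Big\{1,\frac{\operatorname{dist}((x,w),G(\xi))}{\sqrt N+3}\Big\},\qquad B_N(x)=\operatorname{conv}\{(w,c(x,w,\xi)):|w|\le1\}.$$

Then $B_N\in\mathcal S_N$ with $L=1$. The properties of $\Phi_k$ and $\Psi_k$ are unchanged, so Lemmas 3 and 4 remain valid.

The assumed solution takes the place of Lemma 1. Almost surely $(w^*,0)\in B_N(x^*)$. Suppose $(E[w^*\mid\xi_{[k]}],0)\in B_k(x^*_{[k]})$. By nonanticipativity, $(E[w^*\mid\xi_{[k-1]}],0)\in A_k(x^*_{[k]})$. The $k$th block of this vector vanishes by (5.1), so the pair also lies in $B_{k-1}(x^*_{[k-1]})$. By induction, $B_0$ contains a point of cost zero.

Run the scheme with the lottery rule. At the end, select $w$ by a lottery under which $(w,c(x,w,\xi))$ has mean $b_N$. The proof of Theorem 1 applies with $\rho_k=|E[w_k\mid\mathcal G_k]|$ and

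$$v_k=E\Big[\Big(w,\ c(x,w,\xi)+\sum\nolimits_{j>k}\rho_j\Big)\ \Big|\ \mathcal G_k\Big].$$

It yields $Ec(x,w,\xi)+E\sum_k\rho_k\le K\gamma$. Finally, $(x,w)$ is within $\sqrt N+3$ of $(x^*,w^*)$, so the truncation in the definition of $c$ has no effect. □

## 6 Lower bounds

The bounds of Theorem 2 are attained by box-constrained linear complementarity problems with a known matrix, in which only one entry of the constant term is random.

**Theorem 4** (sharpness of the exponents) *There is a constant $c>0$, depending only on $N$, for which the following holds whenever $0<\varepsilon,\delta\le c$. Consider the affine problems that satisfy (1.1) with $L=1$, have one variable per stage and have finitely many scenarios.*

*(a) A procedure that achieves $P(\max_k\rho_k>\varepsilon)\le\delta$ on all of them needs at least $c\,\varepsilon^{-2}\max\{\delta,\varepsilon^{N-1}\}^{-2}$ draws.*

*(b) A procedure that achieves this on all the monotone ones needs at least $c\,\varepsilon^{-2}\max\{\delta,\varepsilon\}^{-2}$ draws.*

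*These draws are needed already before $x_1$ is chosen.*

*Proof* We take $C_k=[-1,1]$. The residual $r_k(x_k,g)$ is then the smaller of $|g_k|$ and the distance from $x_k$ to the endpoint $-\operatorname{sign}g_k$. Dividing $F$ by a constant at least 1 divides the residual by at most that constant. We may therefore use mappings bounded by a constant depending on $N$, and rescale at the end.

*A hidden sign.* Let $\xi_1,\dots,\xi_{N-1}$ be independent and uniform on $\{1,\dots,m\}$. Attach a sign $\sigma_k=\sigma_k(\xi_{[k]})$ to each history of length $k\le N-1$. Let $\xi_N\in\{-1,1\}$ have conditional mean $\pi_N\sigma_{N-1}$.

The signs specify the instance and are hidden from the procedure. We choose them at random. The root sign $\sigma_0$ is uniform, and each $\sigma_k$ independently agrees with the sign of its parent with probability $(1+\pi_k)/2$. All the $\pi_k$ lie in $(0,\frac12]$. Put $\Pi=\pi_1\cdots\pi_N$.

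We claim that guessing $\sigma_0$ with error probability at most $\frac14$ takes at least $1/(128\Pi^2)$ draws. Only draws of $\xi_N$ carry information. For each node, let $\lambda$ be half the log-likelihood ratio, for its two possible signs, of the observations made below it. At depth $N-1$, this is $\operatorname{artanh}\pi_N$ times the sum of those observations. At depth $k-1$, conditional independence gives

$$\lambda=\sum_{\text{children}}\operatorname{artanh}(\pi_k\tanh\lambda_{\text{child}}).$$

The adaptive choices of the procedure contribute equal factors to both likelihoods, so they cancel.

The function $\operatorname{artanh}(\pi_k\tanh(\cdot))$ is $\pi_k$-Lipschitz. One draw therefore changes the log-likelihood ratio at the root by at most $4\Pi$. It thus adds at most $4\Pi(e^{4\Pi}-1)\le64\Pi^2$ to the Kullback–Leibler divergence between the two distributions of the transcript. An error probability of at most $\frac14$ requires total variation distance at least $\frac12$, and hence divergence at least $\frac12$ by Pinsker's inequality. This proves the claim.

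Call an instance *regular* if, for each $k<N$, every node at depth $k-1$ shares its sign with at least a fraction $\frac12+\pi_k/4$ of its children. For large $m$, Hoeffding's inequality and a union bound show that this has probability at least $0.99$. Fix a regular instance and put

$$\varphi_k=P\big(\sigma_k=\sigma_{k-1},\ \sigma_kx_{k+1}<1-\varepsilon\ \big|\ \mathcal G_k\big).$$

The product $\sigma_{k-1}x_{k+1}$ is at least $1-\varepsilon$ with conditional probability at least $\frac12+\pi_k/4-\varphi_k$, and it is always at least $-1$. Hence

$$\sigma_{k-1}E[x_{k+1}\mid\mathcal G_k]\ge\pi_k/2-2\varphi_k-\varepsilon. \tag{6.1}$$

(a) Take

$$F(x,\xi)=-(x_2,\dots,x_N,\xi_N),\qquad \pi_N=2\varepsilon,\qquad \pi_1=\dots=\pi_{N-1}=\pi,$$

where $\pi=8\max\{\varepsilon,(10\delta)^{1/(N-1)}\}$. Let $V_k$ be the event $\sigma_{k-1}x_k<1-\varepsilon$. Since $\pi_N>\varepsilon$, the event $V_N$ implies $\rho_N>\varepsilon$. So $P(V_N)\le\delta$.

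For $k<N$, suppose $V_k$ occurs and $\rho_k\le\varepsilon$. Then the left side of (6.1) is at most $\varepsilon$, and therefore

$$P(V_{k+1}\mid\mathcal G_k)\ge\varphi_k\ge\pi/4-\varepsilon\ge\pi/8.$$

Markov's inequality gives $P(V_k)\le\delta+(8/\pi)P(V_{k+1})$. It follows that

$$P(V_1)\le2\delta(8/\pi)^{N-1}\le\tfrac15.$$

Allowing for the irregular instances, the sign of $x_1$ guesses $\sigma_0$ with error probability below $\frac14$. The claim, with $\Pi=2\varepsilon\pi^{N-1}$, proves (a).

(b) It is enough to treat $N=2$, since trivial stages can be appended. Take

$$F(x,\xi)=(x_2,\ -x_1-\xi_2),\qquad \pi_1=48\max\{\delta,\varepsilon\},\qquad \pi_2=2\varepsilon.$$

The matrix is antisymmetric, so the problem is monotone.

Suppose $\sigma_0x_1\ge0$ and $\rho_1\le\varepsilon$. Then $\sigma_0E[x_2\mid\mathcal G_1]\le\varepsilon$, and (6.1) gives

$$\varphi_1\ge\pi_1/4-\varepsilon\ge11\delta.$$

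On the event defining $\varphi_1$ we have $-\sigma_1E[F_2\mid\mathcal G_2]=\sigma_0x_1+\pi_2>\varepsilon$ and $\sigma_1x_2<1-\varepsilon$. Hence $\rho_2>\varepsilon$ there. Thus $P(\rho_2>\varepsilon\mid\mathcal G_1)\ge11\delta$, which by Markov's inequality happens with probability at most $\frac1{11}$.

It follows that $P(\sigma_0x_1\ge0)\le\delta+\frac1{11}$ on regular instances. So the sign of $-x_1$ guesses $\sigma_0$ with error probability below $\frac14$. The claim, with $\Pi=96\varepsilon\max\{\delta,\varepsilon\}$, proves (b). □

With $\delta$ fixed, part (b) and Markov's inequality show that the exponent in Theorem 1 cannot be improved either, even for monotone problems. This completes the table in Sect. 1.

Two questions remain open here. One is the best dependence on $n$ and $N$. The other is whether, for monotone problems, these sample sizes can be reached with arithmetic as light as that of progressive hedging.
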